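\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\V}{\mathsf V}
\newcommand{\B}{\mathsf B}
\newcommand{\Scaffold}{\textsc{Scaffold}}
\allowdisplaybreaks

\title{Scaffold with Stochastic Gradients:\\ Sharp Error Bounds and the Cost of Linear Speed-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of \Scaffold{} on strongly convex problems with stochastic gradients. Mangold, Durmus, Dieuleveut and Moulines bounded its mean squared error by a term inversely proportional to the number $N$ of clients, plus a remainder of order $\gamma^{3/2}$ in the step size. In their parameter regime, we determine the worst-case error up to a universal constant. With $H$ local steps the remainder is of order $\gamma^4H^2$. The bound has no dimension factor, needs no similarity between clients, and uses only second moments of the noise. At accuracy $\epsilon$ and condition number $\kappa$, it extends linear speed-up in $\tilde O(\kappa)$ rounds from about $\epsilon^{-2/3}$ clients to about $\kappa/\epsilon$, which is optimal. We also determine the worst-case variance for the longer rounds that accelerate communication. At high accuracy, $\tilde O(\sqrt\kappa)$ rounds are compatible with dimension-free linear speed-up of the last iterate exactly when $N\lesssim\kappa^{1/4}$.
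\end{abstract}

\section{Introduction}

In federated optimization, $N$ clients look for the minimizer $\theta^\star\in\mathbb R^d$ of
\[
f(\theta)=\frac1N\sum_{c=1}^N f_c(\theta),\qquad f_c(\theta)=\E\big[F_c^{Z}(\theta)\big],
\]
and only client $c$ can sample gradients of $f_c$. To save communication, each client takes $H$ steps of size $\gamma$ between two aggregations. \Scaffold{} \cite{scaffold} adds control variates to these steps, so that clients are not pulled towards their own minimizers.

Let $\mu$ and $L$ be the strong convexity and smoothness constants, $\kappa=L/\mu$, $Q$ the Lipschitz constant of the Hessians, and $\sigma^2$ the noise variance. \emph{Linear speed-up} means that mean squared error $\epsilon^2$ is reached with about $\sigma^2/(N\mu^2\epsilon^2)$ gradients per client. Our starting point is Theorem~4.9 of Mangold, Durmus, Dieuleveut and Moulines \cite{mddm}. It assumes sixth moments, $\gamma HL\lesssim1$, and $\gamma HL\zeta_2\lesssim\mu$, where $\zeta_2$ measures the heterogeneity of the Hessians. It bounds the error by a geometrically decaying term plus a multiple of
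\begin{equation}\label{eq:old}
d\,\Big(\frac{\gamma\sigma^2}{N\mu}+\frac{\gamma^{3/2}Q\sigma^3}{\mu^{5/2}}+\frac{\gamma^3HQ^2\sigma^4}{N\mu^3}\Big).
\end{equation}
With $\chi=Q\epsilon/\mu$, this gives linear speed-up for $N\lesssim\chi^{-2/3}$. The same paper asks whether the speed-up survives when the number of rounds is lowered to order $\sqrt\kappa$.

We replace \eqref{eq:old} by a bound that cannot be improved, and we answer that question. Table~\ref{tab} summarizes the consequences.
\begin{itemize}
\item \textbf{The exact error for short rounds.} When $\gamma HL\lesssim1$, the worst-case long-run error is of order
\[
\frac{\gamma\sigma^2}{N\mu}+\min\Big\{\frac{Q^2\gamma^4H^2\sigma^4}{\mu^2},\ \kappa\gamma^2H\sigma^2\Big\}.
\]
The upper bound is non-asymptotic and allows arbitrary heterogeneity. The lower bound holds for $H\ge2$ and $\kappa$ above a constant.
\item \textbf{The exact variance for long rounds.} For all $\gamma H\le1/\sqrt{L\mu}$, we find the worst-case error on quadratics. The same bound holds for general objectives, up to terms of higher order.
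\item \textbf{The number of rounds that linear speed-up costs.} For $N\ge\kappa$ it is $\kappa+N\min\{\kappa,\chi\}$. For $N\le\kappa$ and small $\epsilon$ it is a quantity $\tau_N$, which leaves the value $\sqrt\kappa$ at $N\asymp\kappa^{1/4}$; see \eqref{eq:tau}.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Rounds needed for linear speed-up without a server step size, up to logarithms. ``Tight'' refers to Corollary~\ref{cor:lower}. Condition \eqref{eq:chi} holds whenever $N\lesssim\chi^{-2/3}$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & Rounds & Clients & Dimension-free & Tight\\
\midrule
Alghunaim \cite{led} & $N\kappa$ & any & yes & \\
Mangold et al.\ \cite{mddm} & $\kappa\max\{1,\zeta_2/\mu\}$ & $N\lesssim\chi^{-2/3}$ & no & \\
\midrule
Corollary~\ref{cor:upper}(a) & $\kappa+N\min\{\kappa,\chi\}$ & any & yes & for $N\ge\kappa$\\
Corollary~\ref{cor:upper}(b) & $\tau_N$ & \eqref{eq:chi} & yes & yes\\
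Corollary~\ref{cor:upper}(c) & $\sqrt\kappa$ & \eqref{eq:chi} & no & \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notations.}
The Euclidean norm is $|\cdot|$. For a random vector, $\|X\|_p=(\E|X|^p)^{1/p}$ and $\Var X=\E|X-\E X|^2$. A bar denotes an average over clients. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $C$ involve only universal constants, which we do not track, and $c_0>0$ is a small enough universal constant.

\section{Federated Learning and \Scaffold}

\paragraph{Assumptions.}
Samples are independent across clients and steps, and identically distributed for each client. Stochastic gradients are unbiased, with noise $\varepsilon_c(\theta)=\nabla F_c^Z(\theta)-\nabla f_c(\theta)$. Each condition below is required for all $c$, $\theta$ and $\theta'$.
\begin{itemize}
\item[\textbf{A1}] $f_c$ is twice continuously differentiable and $\mu$-strongly convex.
\item[\textbf{A2}] $\E|\nabla F_c^Z(\theta)-\nabla F_c^Z(\theta')|^2\le L\ip{\nabla f_c(\theta)-\nabla f_c(\theta')}{\theta-\theta'}$.
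\item[\textbf{A3}] $\nabla^2f_c$ is $Q$-Lipschitz in operator norm, with $Q\in[0,\infty]$.
\item[\textbf{A4}] $\|\varepsilon_c(\theta^\star)\|_2\le\sigma$.
\end{itemize}
Condition A2 is the co-coercivity inequality used throughout \cite{mddm}; see Appendix~A.1 there. It holds when every $F_c^z$ is convex and $L$-smooth, and it implies that $f_c$ is $L$-smooth. For long rounds we add a fourth moment.
\begin{itemize}
\item[\textbf{A5}] $Q<\infty$, $\|\varepsilon_c(\theta^\star)\|_4\le\sigma$, and $\|\varepsilon_c(\theta)-\varepsilon_c(\theta^\star)\|_4\le L_\varepsilon|\theta-\theta^\star|$.
\end{itemize}
The assumptions of \cite{mddm} give A5 with $L_\varepsilon=2L$. Additive noise has $L_\varepsilon=0$.

\paragraph{\Scaffold.}
We analyze the same algorithm as \cite{mddm}. It starts from deterministic $\theta^0$ and $\xi_1^0,\dots,\xi_N^0$ with $\sum_c\xi_c^0=0$. In round $t$, each client sets $\theta_c^{t,0}=\theta^t$ and draws a fresh sample at each step $h<H$:
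\[
\theta_c^{t,h+1}=\theta_c^{t,h}-\gamma\big(\nabla F_c^{Z}(\theta_c^{t,h})+\xi_c^t\big),\qquad
\theta^{t+1}=\frac1N\sum_c\theta_c^{t,H},\qquad
\xi_c^{t+1}=\xi_c^t+\frac{\theta_c^{t,H}-\theta^{t+1}}{\gamma H}.
\]
The initial error is $\Psi_0=|\theta^0-\theta^\star|^2+\frac{\gamma^2H^2}N\sum_c|\xi_c^0+\nabla f_c(\theta^\star)|^2$.

\section{Related Work}

\paragraph{Linear speed-up with control variates.}
The original analysis \cite{scaffold} obtains linear speed-up through an additional server step size. Without one, Alghunaim \cite[Theorem~2]{led} proves an error of order $\gamma\sigma^2/(N\mu)+\kappa\gamma^2H\sigma^2$ for a decentralized generalization, under uniformly bounded variance. This is the case $Q=\infty$ of our upper bound for short rounds. Guo et al.\ \cite{guo} prove an analogue for ProxSkip, and Dai and Yan \cite{dai} weaken the strong convexity assumption. Linear and quadratic problems are studied in \cite{scafflsa,quad}. The $\sqrt\kappa$ rounds of ProxSkip \cite{proxskip,hu} come without linear speed-up. Luo et al.\ \cite{luo} and Tovmasyan et al.\ \cite{tov} exploit Hessian similarity. The latter obtain matching convex and nonconvex bounds for a variant that estimates its control variates from separate batches.

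\paragraph{Bias caused by noise.}
For FedAvg with identical clients, Yuan and Ma \cite{yuanma} showed the benefit of a bounded third derivative, and Glasgow, Yuan and Ma \cite{glasgow} derived lower bounds from the drift that noise induces in SGD. Our non-quadratic example uses this mechanism. For \Scaffold{}, Tang and Peng \cite{tang} found a client-independent term of order $\gamma^2$ in the stationary mean. Their expansion holds for small $\gamma$, with constants that depend on $H$ and $d$. Our remainder agrees with the square of that order. It concerns the full mean squared error at finite times, and it is uniform in all parameters.

\paragraph{Tools.}
The norm in which we measure the state comes from \cite{proxskip,mddm}. We use the Efron--Stein inequality \cite{blm}; a related estimate of one client's influence appears in \cite{tov}. Comparison with a linearized recursion is classical \cite{pj}. Our linear analysis adapts the mixed potential of Brayton and Moser \cite{bm} and the resolvent decomposition of Kipnis and Varadhan \cite{kv}. Lemma~\ref{lem:energy} is a discrete form of the time-weighted energy estimate for gradient flows \cite{brezis}, and its noiseless contraction serves here only as a tool. The quadratic lower bound is modelled on a bath of oscillators \cite{fkm}.

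\section{Sharp Convergence Rates for \Scaffold}

Our bounds involve a variance term and a squared bias term:
\begin{align}
\V&=\frac{\gamma\sigma^2}{N\mu}+\gamma^2H\sigma^2\min\Big\{\frac\kappa N,\ 1+\frac{\gamma HL}{\sqrt{N+\gamma HL}}\Big\},\label{eq:V}\\
\B&=\min\Big\{\frac{Q^2\gamma^4H^2\sigma^4}{\mu^2},\ \kappa\gamma^2H\sigma^2,\ \frac{\gamma\sigma^2}{\mu}\Big\}.\label{eq:B}
\end{align}
If $\gamma HL\le1$, then $\V\le2\gamma\sigma^2/(N\mu)$ and the last entry of $\B$ can be dropped.

\subsection{Short Rounds}

\begin{theorem}\label{thm:short}
Assume A1--A4 and $\gamma HL\le c_0$. For all $N,H,T\ge1$,
\[
\E|\theta^T-\theta^\star|^2\le\Big(1-\frac{\gamma H\mu}4\Big)^T\Psi_0+C\,\frac{\gamma\sigma^2}{N\mu}+C\,\B .
\]
\end{theorem}

The geometric mean of the first and last entries of \eqref{eq:B} gives $\B\le\gamma H\mu\cdot\gamma^{3/2}Q\sigma^3/\mu^{5/2}$. Our remainder is therefore always smaller than the second term of \eqref{eq:old} by a factor of at least $d\kappa$.

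The proof, in Appendix~\ref{app:short}, does not expand around $\theta^\star$. It cuts time into blocks of $N$ rounds. Within a block, a resampling argument shows that each local iterate has variance of order $\gamma^2H\sigma^2$, up to a term that the contraction absorbs. The conditional mean then follows the noiseless algorithm with gradient errors of order $Q\gamma^2H\sigma^2$. Starting a new block costs one such variance every $N$ rounds, which produces the factor $1/N$.

\subsection{Long Rounds}

\begin{theorem}\label{thm:long}
Assume A1--A5, $\gamma L\le1/2$, $\gamma H\sqrt{L\mu}\le1$ and $\gamma L_\varepsilon^2\le c_0\mu\min\{\gamma H\mu,1/N\}$. Then
\[
\E|\theta^T-\theta^\star|^2\lesssim e^{-c_0\gamma\mu HT}\Psi_0+\V+\frac{Q^2}{\mu^2}\Big(\V^2+N\log(2+\gamma HL)\,\gamma^4H^2\sigma^4\Big).
\]
The bound also holds with $\V$ replaced by $d\gamma\sigma^2/(N\mu)$.
\end{theorem}

Appendix~\ref{app:linear} bounds the variance of the linearized algorithm, and Appendix~\ref{app:long} transfers the bound to general objectives.

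\begin{remark}
Rounds longer than $\gamma H=1/\sqrt{L\mu}$ do not improve the worst-case contraction. If all Hessians equal $LI$, the error of the control variates is multiplied in each noiseless round by at least $1-1/(\gamma HL)$. This then exceeds $1-1/\sqrt\kappa$.
\end{remark}

\subsection{Communication and Sample Complexity}

Define $\tau_N=\sqrt\kappa+\min\big\{\kappa,\ N+\min\{N^{2/3}\kappa^{1/3},N^{1/4}\kappa^{1/2}\}\big\}$, so that
\begin{equation}\label{eq:tau}
\tau_N\asymp\begin{cases}
\kappa^{1/2},&N\le\kappa^{1/4},\\
N^{2/3}\kappa^{1/3},&\kappa^{1/4}\le N\le\kappa^{2/5},\\
N^{1/4}\kappa^{1/2},&\kappa^{2/5}\le N\le\kappa^{2/3},\\
\min\{N,\kappa\},&\kappa^{2/3}\le N.
\end{cases}
\end{equation}
For a target number of rounds $\tau\ge\sqrt\kappa$, consider the accuracy condition
\begin{equation}\label{eq:chi}
\chi=\frac{Q\epsilon}\mu\lesssim\min\Big\{1,\ \frac{\tau}{\sqrt{N^3\log(2+\kappa)}}\Big\}.
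\end{equation}

\begin{corollary}\label{cor:upper}
Assume A1--A4, and let $\tilde O$ hide a factor $\log(2+\Psi_0/\epsilon^2)$. In each case below, some choice of $\gamma$ and $H$ gives $\E|\theta^T-\theta^\star|^2\le\epsilon^2$ after $T=\tilde O(\tau)$ rounds.
\begin{itemize}
\item[(a)] For every $N$ and $\epsilon$, one can take $\tau=\kappa+N\min\{\kappa,\chi\}$, with $\tilde O\big(\tau+\frac{\sigma^2}{N\mu^2\epsilon^2}\big)$ gradients per client.
\item[(b)] Under A5 and \eqref{eq:chi}, one can take $\tau=\tau_N$, with $\tilde O\big(\kappa+(N+\tau)\frac{L_\varepsilon^2}{\mu^2}+\frac{\sigma^2}{N\mu^2\epsilon^2}\big)$ gradients per client.
\item[(c)] Under A5 and \eqref{eq:chi}, one can take $\tau=\sqrt\kappa$, with the count in (b) and $\sigma^2$ replaced by $d\sigma^2$.
\end{itemize}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Part (a) gives linear speed-up in $\tilde O(\kappa)$ rounds for $N\lesssim L/(Q\epsilon)$, compared with $N\lesssim(\mu/(Q\epsilon))^{2/3}$ in \cite{mddm}. Part (c) answers the question in \cite[Remark~4.11]{mddm} positively, over the whole range of $N$ considered there and with the same factor $d$. Part (b) removes this factor in $\tilde O(\sqrt\kappa)$ rounds when $N\lesssim\kappa^{1/4}$ and $\chi\lesssim1$.

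\section{Matching Lower Bounds for Bias and Variance}

Let $\mathcal E$ be the supremum of $\limsup_T\E|\theta^T-\theta^\star|^2$ over all problems, in any dimension, that satisfy A1--A5 with $L_\varepsilon=0$ and $\Psi_0=0$.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge1024$, $H\ge2$, $\gamma L\le1/2$ and $\gamma H\sqrt{L\mu}\le1$. For every $N\ge1$, we have $\mathcal E\gtrsim\V+\B$.
\end{theorem}

Thus $\mathcal E\asymp\gamma\sigma^2/(N\mu)+\B$ when $\gamma HL\le c_0$, and $\mathcal E\asymp\V$ when $Q=0$. The examples, given in Appendix~\ref{app:lower}, have smooth objectives and additive Gaussian noise.

The term $\B$ is attained in dimension two by identical clients. Noise in one direction pushes the iterates along a flat valley in the other. The term $\V$ is attained by quadratics. There, two clients with slightly misaligned Hessians create many weakly damped oscillations at distinct frequencies, and the noise of a third client excites all of them.

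When $f_c=\frac\mu2|\cdot|^2$, we have $\E\theta^T=(1-\gamma\mu)^{HT}\theta^0$. Halving the error then takes order $1/(\gamma\mu)$ gradients per client and at least order $1/(\gamma H\mu)$ rounds. Linear speed-up therefore requires $\gamma\gtrsim N\mu\epsilon^2/\sigma^2$, and the next result bounds its cost in rounds.

\begin{corollary}\label{cor:lower}
Under the conditions of Theorem~\ref{thm:lower}, suppose that $\gamma\gtrsim N\mu\epsilon^2/\sigma^2$ and $\mathcal E\le\epsilon^2$. Then $1/(\gamma H\mu)\gtrsim\tau_N$. If $N\ge\kappa$, then also $1/(\gamma H\mu)\gtrsim\kappa+N\min\{\kappa,\chi\}$.
\end{corollary}

\section{Conclusion}

We have determined the worst-case error of \Scaffold{} for short rounds, and its worst-case variance up to the accelerated round length. This gives the communication cost of linear speed-up for $N\ge\kappa$ at every accuracy, and for $N\le\kappa$ under \eqref{eq:chi}. We do not claim that the remainder in Theorem~\ref{thm:long} is sharp, so the cost for $N<\kappa$ at coarser accuracy remains open. Our lower bounds concern the last iterate with constant $\gamma$ and $H\ge2$. They do not apply to averaged outputs, server step sizes or other algorithms.

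\appendix

\section{Preliminaries}

Translate the problem so that $\theta^\star=0$, and set
\[
\eta=\frac1H,\quad m=\gamma H\mu,\quad \ell=\gamma HL,\quad q=\gamma HQ,\quad s^2=\gamma^2H\sigma^2,\quad R^2=\frac{s^2}m=\frac{\gamma\sigma^2}\mu .
\]
Define $g_c(x)=\gamma H\big(f_c(x)-f_c(0)-\ip{\nabla f_c(0)}x\big)$ and $G_c(x)=\gamma H\big(\nabla F_c^Z(x)-\nabla f_c(0)\big)$. Then $\E G_c=\nabla g_c$, $\nabla g_c(0)=0$ and $mI\preceq\nabla^2g_c\preceq\ell I$. The Hessian $\nabla^2g_c$ is $q$-Lipschitz, and
\begin{equation}\label{eq:coco}
\eta\,\E|G_c(0)|^2\le s^2,\qquad
\E|G_c(x)-G_c(y)|^2\le\ell\ip{\nabla g_c(x)-\nabla g_c(y)}{x-y}\le\ell^2|x-y|^2 .
\end{equation}
For a random vector $x$, Taylor's formula at $\E x$ gives
\begin{equation}\label{eq:taylor}
|\E\nabla g_c(x)-\nabla g_c(\E x)|\le\min\big\{\tfrac q2\Var x,\ \ell\sqrt{\Var x}\big\}.
\end{equation}

\paragraph{The state.}
Let $u_c=\gamma H(\xi_c+\nabla f_c(0))$ and $z_c=\theta+u_c$. Since $\bar u=0$, the state $z=(z_c)_c\in(\mathbb R^d)^N$ determines $\theta(z)=\bar z$ and $u_c(z)=z_c-\bar z$. We use the Hilbert norm
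\[
\|z\|^2=\overline{|z_c|^2}=|\theta|^2+\overline{|u_c|^2},
\]
for which $\|z^0\|^2=\Psi_0$. We write $\iota_cv$ for the state whose $c$-th entry is $v$ and whose other entries vanish. One round reads
\begin{equation}\label{eq:round}
x_c^0=\theta,\qquad x_c^{h+1}=x_c^h-\eta\big(G_c(x_c^h)+u_c\big),\qquad z_c^+=x_c^H+u_c=\theta-\Delta_c,
\end{equation}
where $\Delta_c=\eta\sum_hG_c(x_c^h)$. Sums over $h$ run from $0$ to $H-1$ unless stated otherwise. By induction, the iterates have finite second moments, and finite fourth moments under A5.

We use the Efron--Stein inequality \cite[Theorem~3.1]{blm} coordinate by coordinate, in the following form. Let $X$ be a square-integrable function of independent variables, and let $X^{(j)}$ be its value when the $j$-th variable is replaced by an independent copy. Then $\Var X\le\frac12\sum_j\E|X-X^{(j)}|^2$.

\section{Short Rounds -- Proof of Theorem~\ref{thm:short}}\label{app:short}

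In this section $m\le\ell\le c_0\le1/64$ and $\rho=1-m/4$. Note that $m\B=\min\{q^2s^4/m,\ \ell s^2\}$.

\begin{lemma}\label{lem:basic}
In a Hilbert space, let $y_{h+1}=y_h-\eta(p_h+u)$ and $P^2=\eta\sum_h|p_h|^2$. Then
\[
|y_H+u|^2\le\rho|y_0|^2+\tfrac12|u|^2+8P^2-2\eta\sum_h\big(\ip{y_h}{p_h}-\tfrac m4|y_h|^2\big).
\]
\end{lemma}
\begin{proof}
We have $y_H+u=y_0-\eta\sum_hp_h$ and $|y_h-y_0|\le|u|+P$. Hence
\[
|y_H+u|^2-|y_0|^2+2\eta\sum_h\ip{y_h}{p_h}\le2(|u|+P)P+P^2\le\tfrac14|u|^2+7P^2 .
\]
Add the average over $h$ of the inequality $\frac m4|y_0|^2\le\frac m2|y_h|^2+m|u|^2+mP^2$.
\end{proof}

\subsection{Variance Within a Block}

Fix a deterministic $z^0$ and a block length $1\le k\le N$. A superscript $i$ refers to the round from $z^i$ to $z^{i+1}$.

\begin{lemma}\label{lem:ES}
For $j\le N$, we have $\Var\theta^j\le\frac CN\sum_{i<j}\rho^{j-i}\,\overline{\Var\Delta_c^i}$.
\end{lemma}
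\begin{proof}
Resample all the samples of client $c$ in round $i$, and let $\delta$ denote the difference between the two runs. In a round $j>i$ the runs use the same samples. For any client $c'$, apply Lemma~\ref{lem:basic} in $L^2$ to $y_h=\delta x_{c'}^{j,h}$, with $p_h$ the difference of the stochastic gradients. Strong convexity and \eqref{eq:coco} give $\E\ip{y_h}{p_h}\ge\frac m2\|y_h\|_2^2+\frac1{2\ell}\|p_h\|_2^2$. Therefore
\begin{equation}\label{eq:couple}
\|\delta z_{c'}^{j+1}\|_2^2\le\rho\|\delta\theta^j\|_2^2+\tfrac12\|\delta u_{c'}^j\|_2^2 .
\end{equation}
We track client $c$ separately, through
\[
\alpha_j^2=\|\delta\theta^j\|_2^2+\frac1N\sum_{c'\ne c}\|\delta u_{c'}^j\|_2^2,\qquad \beta_j=\|\delta z_c^j\|_2 .
\]
The number $\alpha_j$ is a seminorm of $\delta z^j$. This seminorm is at most $(\E\|\cdot\|^2)^{1/2}$, and on $\iota_cv$ it is at most $2\|v\|_2/N$. Split $\delta z^{j+1}$ into its $c$-th entry and the rest. By \eqref{eq:couple} and $\|\delta u_c^j\|_2\le\alpha_j+\beta_j$,
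\[
\alpha_{j+1}\le\sqrt\rho\,\alpha_j+2\beta_{j+1}/N,\qquad\beta_{j+1}\le2\alpha_j+\tfrac34\beta_j .
\]
So $\omega_j=\alpha_j+10\beta_j/N$ satisfies $\omega_{j+1}\le(\sqrt\rho+24/N)\,\omega_j$ and $\omega_{i+1}\le12\beta_{i+1}/N$. Also $\beta_{i+1}^2=2\E\Var(\Delta_c^i\mid z^i)\le2\Var\Delta_c^i$. Since $j\le N$, we obtain $\|\delta\theta^j\|_2^2\le C\rho^{j-i}N^{-2}\Var\Delta_c^i$. Sum over $(i,c)$ using the Efron--Stein inequality.
\end{proof}

Let $y_c^{i,h}=\E x_c^{i,h}$ and $a_c^i=\eta\sum_h\E|G_c(y_c^{i,h})-G_c(0)|^2$. For any array $a$, write $S(a)=\sum_{i<k}\rho^{k-1-i}\,\overline{a_c^i}$.

\begin{lemma}\label{lem:localvar}
There are a universal constant $C_1$ and numbers $r_c^i\ge0$, with $S(r)\lesssim S(a)$, such that for $i<k$,
\[
\Var x_c^{i,h}\le C_1s^2+r_c^i,\qquad \Var\theta^k\lesssim\frac{R^2}N+S(a),\qquad \E\|z^k-\E z^k\|^2\lesssim s^2+S(a).
\]
\end{lemma}
\begin{proof}
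Let $v_c^i=\max_{h\le H}\Var x_c^{i,h}$ and $b_c^i=\max_{h\le H}\Var\big(\eta\sum_{h'<h}G_c(x_c^{i,h'})\big)$. The last sum equals $\eta\sum_{h'<h}\nabla g_c(x_c^{i,h'})$ plus a martingale. The first part has variance at most $\ell^2v_c^i$. By \eqref{eq:coco}, the martingale has variance at most $\eta^2\sum_h\E|G_c(x_c^{i,h})|^2\le3(s^2+a_c^i+\ell^2v_c^i)$. Thus
\begin{equation}\label{eq:b}
b_c^i\le6s^2+6a_c^i+8\ell^2v_c^i .
\end{equation}
Set $e_c^i=(b_c^i-7s^2)_+$ and $w_j=\frac1N\sum_{i<j}\rho^{j-i}\,\overline{e_c^i}$. Lemma~\ref{lem:ES} gives
\begin{equation}\label{eq:W}
\Var\theta^j\lesssim\min\{s^2,R^2/N\}+w_j\qquad(j\le k).
\end{equation}
Exchanging sums and using $k\le N$ gives $S(w)\le S(e)$. Also $w_k\le S(e)$.

By \eqref{eq:round}, $u_c^i=\theta^{i-1}-\theta^i-\Delta_c^{i-1}$ for $i\ge1$, and $u_c^0$ is deterministic. With terms of index $-1$ set to zero, it follows that
\[
v_c^i\le C\big(\Var\theta^i+\Var\theta^{i-1}+b_c^i+b_c^{i-1}\big)\le C_1s^2+r_c^i,
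\]
where $r_c^i=C(w_i+w_{i-1}+e_c^i+e_c^{i-1})$. In particular $S(r)\lesssim S(e)$.

For small $c_0$ we have $8\ell^2C_1\le1$, so \eqref{eq:b} gives $e_c^i\le6a_c^i+8\ell^2r_c^i$. Hence $S(e)\le6S(a)+C\ell^2S(e)$, and $S(e)\le12S(a)$ for small $c_0$. The last two claims follow from \eqref{eq:W} and $z_c^k=\theta^{k-1}-\Delta_c^{k-1}$.
\end{proof}

\subsection{Mean Within a Block, and Conclusion}

\begin{lemma}\label{lem:mean}
Let $x$ have mean $y$ and variance $v\le C_1s^2+r$. Put $p=\E\nabla g_c(x)$ and $a=\E|G_c(y)-G_c(0)|^2$. Then
\[
\ip yp\ge\frac m4|y|^2+\frac a{4\ell}-Cm\B-2\ell r,\qquad |p|^2\le2a+Cm\B+4\ell^2r .
\]
\end{lemma}
\begin{proof}
Strong convexity, \eqref{eq:coco} and \eqref{eq:taylor} give $\ip yp\ge\frac m2|y|^2+\frac a{2\ell}-\frac q2|y|v$ when $q<\infty$. Taking the sample independent of $x$, we also have
\begin{align*}
\ip yp&=\E\ip x{\nabla g_c(x)}-\E\ip{x-y}{\nabla g_c(x)-\nabla g_c(y)}\\
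&\ge\frac m2|y|^2+\frac1{2\ell}\E|G_c(x)-G_c(0)|^2-\ell v\ \ge\ \frac m2|y|^2+\frac a{4\ell}-2\ell v .
\end{align*}
The smaller of the two losses is at most $C_1s^2\min\{q|y|,2\ell\}+2\ell r\le\frac m4|y|^2+Cm\B+2\ell r$. This proves the first claim.

For the second, $|\nabla g_c(y)|^2\le a$ by Jensen's inequality. By \eqref{eq:taylor}, $|p-\nabla g_c(y)|^2$ is at most $Cm\B$ if $r\le C_1s^2$, and at most $2\ell^2r$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Apply Lemma~\ref{lem:basic} with $y_h=y_c^{i,h}$, $u=\E u_c^i$ and $p_h=\E\nabla g_c(x_c^{i,h})$. Use Lemma~\ref{lem:mean} and average over clients. Since $16\le1/(4\ell)$,
\[
\|\E z^{i+1}\|^2\le\rho\|\E z^i\|^2-\frac1{4\ell}\overline{a_c^i}+C\ell\,\overline{r_c^i}+Cm\B .
\]
Unroll this inequality and add the variances from Lemma~\ref{lem:localvar}. For small $c_0$, the term $-S(a)/(4\ell)$ absorbs all other multiples of $S(a)$. Hence, for $1\le k\le N$,
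\begin{align}
\E\|z^k\|^2&\le\rho^k\|z^0\|^2+Cs^2+C(1-\rho^k)\B,\label{eq:block1}\\
\E|\theta^k|^2&\le\rho^k\|z^0\|^2+CR^2/N+C(1-\rho^k)\B.\label{eq:block2}
\end{align}
Split the $T$ rounds into blocks of length $N$, except that the first may be shorter. Conditionally on the state at the start of each block, use \eqref{eq:block2} for the last block and \eqref{eq:block1} for the others. This gives
\[
\E|\theta^T|^2\le\rho^T\Psi_0+C\B+CR^2/N+Cs^2\sum_{j\ge1}\rho^{jN}.
\]
The last sum is at most $\frac1N\sum_{j\ge1}\rho^j\le4/(Nm)$, which completes the proof.
\end{proof}

\section{Variance of the Linearized Algorithm}\label{app:linear}

From now on $\eta\ell\le1/2$ and $m\ell\le1$. Thus $m\le1$ and $\ell_1:=1+\ell\le2/m$. For $a\in[m,\ell]$, define
\[
\Gamma(a)=(1-\eta a)^H,\qquad J(a)=\eta\sum_h(1-\eta a)^h,\qquad K(a)=1/J(a).
\]
These satisfy
\begin{equation}\label{eq:scalar}
aJ=1-\Gamma,\qquad0\le\Gamma\le J\le1,\qquad\max\{1,a\}\le K\le1+a .
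\end{equation}
Let $\Gamma_c,J_c,K_c$ be these functions of $A_c=\nabla^2g_c(0)$, and write $|v|_c^2=\ip v{K_cv}$. A noiseless round on the quadratics $\frac12\ip x{A_cx}$ is the linear map
\[
(Mz)_c=\Gamma_c\theta+(I-J_c)u_c=z_c-J_c(A_c\theta+u_c).
\]
Define the quadratic forms
\[
D(z)=\overline{\ip\theta{(I-\Gamma_c)\theta}+\ip{u_c}{J_cu_c}},\qquad D_*(z)=\overline{\ip\theta{(I-\Gamma_c)\theta}+|u_c|^2},
\]
and the seminorms $[z]^2=\sum_{k\ge0}|\theta(M^kz)|^2$ and $[z]_*^2=\sum_{k\ge0}D_*(M^kz)$.

Along each eigenvector of $A_c$, we have $(\Gamma\theta+(1-J)u)^2\le\Gamma\theta^2+(1-J)u^2$, because $\Gamma+1-J\le1$. Together with \eqref{eq:scalar}, this gives
\begin{equation}\label{eq:lin1}
\|z\|^2-\|Mz\|^2\ge D(z)\ge\max\Big\{\frac m2\|z\|^2,\ \frac12\|z-Mz\|^2,\ \frac{D_*(z)}{\ell_1}\Big\}.
\end{equation}
Summing along the orbit of $z$ and using $D_*\le\|\cdot\|^2$, we get
\begin{equation}\label{eq:lin2}
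[z]^2\le\frac2m\|z\|^2,\qquad[z]_*^2\le\ell_1\|z\|^2,\qquad[(I-M)z]_*^2\le\sum_{k\ge0}\|(I-M)M^kz\|^2\le2\|z\|^2 .
\end{equation}

\begin{lemma}\label{lem:potential}
Let $\pi(z)=\overline{K_cz_c}$ and $\bar A=\overline{A_c}$. Then $[z]^2\le\frac12\ip{\pi(z)}{\bar A^{-1}\pi(z)}+2[z]_*^2$.
\end{lemma}
\begin{proof}
Let $\Phi(z)=\ip{\pi(z)}{\bar A^{-1}\pi(z)}-\overline{|z_c|_c^2}$. We have $\pi(Mz)=\pi(z)-\bar A\theta$ and $K-a=K\Gamma$. Expanding both terms of $\Phi$ gives
\[
\Phi(z)-\Phi(Mz)=\overline{\ip\theta{K_c\Gamma_c(I+\Gamma_c)\theta}+2\ip\theta{\Gamma_c(K_c-I)u_c}-\ip{u_c}{(2I-J_c)u_c}} .
\]
By \eqref{eq:scalar}, $K\Gamma(1+\Gamma)\ge\Gamma+\Gamma^2\ge2-3(1-\Gamma)$ and $0\le\Gamma(K-1)\le1-\Gamma$. Hence $\Phi(z)-\Phi(Mz)\ge2|\theta|^2-4D_*(z)$. Sum along the orbit, which tends to zero.
\end{proof}

\begin{lemma}\label{lem:response}
For every $c$ and $v$, we have $Ns^2[\iota_cv]^2\lesssim\V|v|_c^2$. There are also numbers $\alpha_c$ such that $[\iota_cv]^2\le\alpha_c|v|_c^2$ and $s^2\sum_c\alpha_c\le2dR^2/N$.
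\end{lemma}
\begin{proof}
\emph{Step 1.} We have $\bar A\succeq\frac12(mI+A_c/N)$ and $K(a)/(m+a/N)\le1/m+N$. Lemma~\ref{lem:potential} therefore gives
\begin{equation}\label{eq:r1}
N[\iota_cv]^2\le\Big(\frac1{Nm}+1\Big)|v|_c^2+2N[\iota_cv]_*^2 .
\end{equation}

\emph{Step 2.} Let $y$ solve $y+\sqrt{\ell_1}(I-M)y=\iota_cv$, and write $u=u_c(y)$. By \eqref{eq:lin1}, $2\ip y{(I-M)y}\ge\|y\|^2-\|My\|^2\ge\frac1N\ip u{J_cu}$. Taking the inner product of the equation with $y$ gives
\[
\|y\|^2+\frac{\sqrt{\ell_1}}{2N}\ip u{J_cu}\le\frac{\ip{\theta(y)+u}v}N
\le\frac{\|y\|^2}2+\frac{|v|^2}{2N^2}+\frac{\sqrt{\ell_1}}{2N}\ip u{J_cu}+\frac{|v|_c^2}{2N\sqrt{\ell_1}} .
\]
By \eqref{eq:lin2}, $[\iota_cv]_*^2\lesssim\ell_1\|y\|^2$. So
\begin{equation}\label{eq:r2}
N[\iota_cv]_*^2\lesssim\Big(\frac1{Nm}+\sqrt{\ell_1}\Big)|v|_c^2 .
\end{equation}

\emph{Step 3.} Let $v_k=(I-J_c)^kv$. Then $M\iota_cv_k=\iota_cv_{k+1}+r_k$, where the $c'$-th entry of $r_k$ is $(\Gamma_{c'}+J_{c'}-I)v_k/N$. Thus $\|r_k\|\le|v_k|/N$ and $M^k\iota_cv=\iota_cv_k+\sum_{j<k}M^{k-1-j}r_j$. Minkowski's inequality, \eqref{eq:lin2} and $\sum_k|v_k|^2\le|v|_c^2$ give
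\[
[\iota_cv]\lesssim\frac1{N\sqrt m}\sum_k|v_k|,\qquad[\iota_cv]_*\le\frac{|v|_c}{\sqrt N}+\frac{\sqrt{\ell_1}}N\sum_k|v_k| .
\]
Suppose that $v$ lies in the spectral subspace $\{K_c\le b\}$. Then $|v_k|^2\le(1-1/b)^k\ip v{(I-J_c)^kv}$, and Cauchy--Schwarz gives $\sum_k|v_k|\le\sqrt b\,|v|_c$. The value $b=\ell_1$ covers every $v$, so
\begin{equation}\label{eq:r3}
N[\iota_cv]^2\lesssim\Big(\frac1{Nm}+\frac\kappa N\Big)|v|_c^2 .
\end{equation}
Next split $v$ spectrally at $b=\sqrt N$. The component $v'$ in $\{K_c>b\}$ satisfies $[\iota_cv']_*^2\le\ell_1|v'|^2/N\le\ell_1|v|_c^2/(Nb)$. Hence
\begin{equation}\label{eq:r4}
N[\iota_cv]_*^2\lesssim\big(1+\ell_1/\sqrt N\big)|v|_c^2 .
\end{equation}
The first claim follows from \eqref{eq:r1}--\eqref{eq:r4} and $\min\{\sqrt\ell,\ell/\sqrt N\}\asymp\ell/\sqrt{N+\ell}$.

\emph{Step 4.} Take $\alpha_c=\sum_{j\le d}[\iota_ce_j]^2$ for an orthonormal basis $(e_j)$ of $\mathbb R^d$. The states $\sqrt N\iota_ce_j$ form an orthonormal basis. The map $z\mapsto\theta(M^kz)$ has rank at most $d$ and squared norm at most $(1-m/2)^k$. Summing the squared Hilbert--Schmidt norms of these maps gives $N\sum_c\alpha_c\le2d/m$.
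\end{proof}

\section{Long Rounds -- Proof of Theorem~\ref{thm:long}}\label{app:long}

Write $\Lambda=\log(2+\ell)$.

\subsection{Two Estimates for Local Trajectories}

\begin{lemma}\label{lem:energy}
Let $y_{h+1}=y_h-\eta(p_h+u)$. Put $W=|y_0|^2+|u|^2$ and $\mathcal D=W-|y_H+u|^2$.
\begin{itemize}
\item[(a)] If $p_h=\nabla g(y_h)$, where $\nabla g(0)=0$ and $mI\preceq\nabla^2g\preceq\ell I$, then $\mathcal D\ge mW/35$ and $\max_{h\le H}|y_h-y_0|^2\lesssim\Lambda\mathcal D$.
\item[(b)] If $p_h=B_hy_h$, where the $B_h$ are symmetric, $mI\preceq B_h\preceq\ell I$ and $\|B_h-B_{h'}\|\le\omega$, then $|y_H+u|^2\le(1-m/35+32\omega^2)W$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $v_h=p_h+u$, $t_h=(h+1)\eta$ and $\mathcal K=\eta\sum_ht_h|v_h|^2$. We have $|y_0|^2-|y_H|^2=\eta\sum_h(2\ip{y_h}{v_h}-\eta|v_h|^2)$ and $y_H=\eta\sum_h(y_h-t_hv_h)$. Therefore
\[
\mathcal D=\eta\sum_h\big(2\ip{y_h}{p_h}+(2t_h-\eta)|v_h|^2-2t_h\ip{p_h}{v_h}\big).
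\]
For any $\ell$-smooth $\varphi$, we have $-\eta\ip{\nabla\varphi(y_h)}{v_h}\ge\varphi(y_{h+1})-\varphi(y_h)-\frac\eta4|v_h|^2$, since $\eta\ell\le1/2$. Multiply by $2t_h$, sum by parts, and use $t_h\ge\eta$:
\begin{equation}\label{eq:energy}
\mathcal D\ge2\varphi(y_H)+\frac{\mathcal K}2+2\eta\sum_h\big(\ip{y_h}{p_h}-\varphi(y_h)-t_h\ip{p_h-\nabla\varphi(y_h)}{v_h}\big).
\end{equation}
Let $\mathcal R=m|y_H|^2+\mathcal K/4+\frac\eta\ell\sum_h|p_h|^2$. Sum the inequality $|u|^2\le\ell_1(|v_h|^2+|p_h|^2/\ell)$ with weights $\eta t_h$, whose total is at least $1/2$. This gives $m|u|^2\le16\mathcal R$, and so
\begin{equation}\label{eq:R}
m|y_H+u|^2\le34\mathcal R .
\end{equation}

(a) Take $\varphi=g-g(0)$. Smoothness and convexity give $\ip{y_h}{p_h}-\varphi(y_h)\ge|p_h|^2/(2\ell)$. Thus $\mathcal D\ge\mathcal R$, and \eqref{eq:R} proves the first claim.

For the second, note that $(1-\eta\ell)|v_h|\le|v_{h+1}|\le|v_h|$. Let $n=\lfloor H/\ell_1\rfloor$. For $h<n$ we have $|v_0|/4\le|v_h|\le|v_0|$, and $\sum_{h<n}t_h\ge n/(2\ell_1)$. For $h\ge n$ we have $t_h\ge1/\ell_1$. Hence $\eta\sum_h(t_h+1/\ell_1)|v_h|^2\lesssim\mathcal K$. Since $\eta\sum_h(t_h+1/\ell_1)^{-1}\le\Lambda$, Cauchy--Schwarz gives $(\eta\sum_h|v_h|)^2\lesssim\Lambda\mathcal K\le4\Lambda\mathcal D$.

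(b) Take $\varphi(y)=\frac12\ip y{By}$ with $B=\eta\sum_hB_h$, and let $E_h=B_h-B$. Since $\ip{y_h}{B_hy_h}\ge|p_h|^2/\ell$, \eqref{eq:energy} gives
\[
\mathcal D\ge\mathcal R+\frac{\mathcal K}4+\eta\sum_h\big(\ip{y_h}{E_hy_h}-2t_h\ip{E_hy_h}{v_h}\big).
\]
As $\sum_hE_h=0$, we may replace $\ip{y_h}{E_hy_h}$ by $\ip{y_h-y_H}{E_h(y_h+y_H)}$ in this sum. Also $|y_h|\le|y_0|+|u|\le\sqrt{2W}$ and $\eta\sum_h|y_h-y_H|\le\eta\sum_ht_h|v_h|\le\sqrt{\mathcal K}$. The last term of the display is therefore at least $-4\omega\sqrt{2W\mathcal K}\ge-\mathcal K/4-32\omega^2W$. Conclude with \eqref{eq:R}.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $e_0=0$ and $e_{j+1}=T_je_j+n_{j+1}$ for finitely many $j$. Suppose that the $T_j$ are adapted linear maps of norm at most one and the $n_j\in L^4$ are martingale differences. Then $\|\max_j|e_j|\|_4\le5\nu$, where $\nu^2=\sum_j\|n_j\|_4^2$.
\end{lemma}
\begin{proof}
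Sum the inequalities $|e_{j+1}|^2\le|e_j|^2+2\ip{T_je_j}{n_{j+1}}+|n_{j+1}|^2$. With $X=\|\max_j|e_j|\|_4$, Doob's inequality and Cauchy--Schwarz give $X^2\le4X\nu+\nu^2$.
\end{proof}

\subsection{Comparison with the Linearized Algorithm}

Let $n_c^{h+1}=-\gamma\varepsilon_c(x_c^h)$ be the noise increments of \Scaffold{}. Define $\hat z^t$ by $\hat z^0=0$ and the rounds
\[
\hat x_c^0=\hat\theta,\qquad\hat x_c^{h+1}=\hat x_c^h-\eta(A_c\hat x_c^h+\hat u_c)+n_c^{h+1},\qquad\hat z_c^+=\hat x_c^H+\hat u_c,
\]
driven by these same increments. Set
\[
U_t=\|z^t\|^2+\|\hat z^t\|^2,\qquad r=1-\frac m{140},\qquad\psi_t=r^{t/2}\Psi_0,\qquad\lambda=\gamma\sqrt HL_\varepsilon .
\]
By assumption, $\lambda^2\le c_0m\min\{m,1/N\}$.

\paragraph{Step 1: a rough bound.}
Condition on the start of a round. Let $y_c^h$ and $\hat y_c^h$ be the noiseless local trajectories of the two processes. Let $\mathcal D_t$ be the decrease of $U_t$ under this noiseless round. Lemma~\ref{lem:energy}(a) gives $\mathcal D_t\ge mU_t/35$.

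By A5, $\|n_c^{h+1}\|_4\le\sqrt\eta\,(s+\lambda\|x_c^h\|_4)$. Also $|y_c^h|\le|\theta|+|u_c|$. Apply Lemma~\ref{lem:mart} to $x_c^h-y_c^h$ and to $\hat x_c^h-\hat y_c^h$. Its parameter satisfies $\nu_c\le s+\lambda(|\theta|+|u_c|+5\nu_c)$. Hence
\begin{equation}\label{eq:noise}
\big\|\max_h|x_c^h-y_c^h|\big\|_4+\big\|\max_h|\hat x_c^h-\hat y_c^h|\big\|_4\le10\nu_c\lesssim s+\lambda(|\theta|+|u_c|).
\end{equation}
We have $\E\hat x_c^H=\hat y_c^H$. Gradient steps are nonexpansive, so \eqref{eq:taylor} and \eqref{eq:noise} give
\[
|\E x_c^H-y_c^H|\lesssim\min\{q\nu_c^2,\nu_c\}\lesssim qs^2+\lambda(|\theta|+|u_c|).
\]
Now use $\|a+b\|^4\le\|a\|^4+4\|a\|^2\ip ab+C(\|a\|^2\|b\|^2+\|b\|^4)$, where $a$ is the noiseless image of $(z^t,\hat z^t)$ and $a+b=(z^{t+1},\hat z^{t+1})$. Conditionally,
\begin{align*}
\E U_{t+1}^2&\le U_t^2-U_t\mathcal D_t+C\big(qs^2U_t^{3/2}+\lambda U_t^2+s^2U_t+s^4\big)\\
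&\le rU_t^2-\tfrac12U_t\mathcal D_t+CmR^4(1+q^4R^4).
\end{align*}
The second line uses Young's inequality, $s^2=mR^2$ and $\lambda\le\sqrt{c_0}\,m$. Taking full expectations and unrolling gives $\|U_t\|_2\lesssim\psi_t+R^2+q^2R^4$.

Since $q^2R^4=Q^2s^4/\mu^2$, this already proves the theorem if $N\Lambda q^2R^2>1$. Assume from now on that $N\Lambda q^2R^2\le1$. The same recursion then gives
\begin{equation}\label{eq:rough}
\|U_t\|_2\lesssim\psi_t+R^2,\qquad\sum_{t<T}r^{T-1-t}\,\E[U_t\mathcal D_t]\lesssim\psi_T^2+R^4 .
\end{equation}

\paragraph{Step 2: moments of the linearized process.}
We show that
\begin{equation}\label{eq:hat}
\|\hat\theta^t\|_4^2\lesssim\V+m\psi_t,\qquad\|(I-M)\hat z^t\|_4^2\lesssim s^2+m\psi_t .
\end{equation}
Write $\hat z=\hat z_\circ+\hat z_\bullet$, where $\hat z_\circ$ is driven by the increments $-\gamma\varepsilon_c(0)$ and $\hat z_\bullet$ by the rest of the noise.

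Let $\Pi$ be a linear map such that $\sum_k|\Pi M^k\iota_cv|^2\le\alpha_c|v|_c^2$ for all $c,v$. Then $\Pi\hat z_\circ^t$ is a sum of independent centered vectors $X_{c,k,h}$, distributed as $-\gamma\Pi M^k\iota_c(I-\eta A_c)^h\varepsilon_c(0)$. By the definition of $K_c$, $\sum_h|(I-\eta A_c)^hv|_c^2\le H|v|^2$. Evaluating all the terms of one client on a single sample, we get
\[
\sum_{k,h}\E|X_{c,k,h}|^2\le\alpha_cs^2,\qquad\sum_{k,h}\E|X_{c,k,h}|^4\le\alpha_c^2s^4 .
\]
Independent centered vectors satisfy $\E|\sum X|^4\le3(\sum\E|X|^2)^2+\sum\E|X|^4$. Hence $\|\Pi\hat z_\circ^t\|_4^2\le2s^2\sum_c\alpha_c$. For $\Pi=\theta(\cdot)$, this is $O(\V)$ by Lemma~\ref{lem:response}. For $\Pi=I-M$, it is $O(s^2)$, since \eqref{eq:lin2} allows $\alpha_c=2/N$.

By A5, Lemma~\ref{lem:mart}, \eqref{eq:noise} and \eqref{eq:rough}, the noise entering $\hat z_\bullet$ in round $i$ has squared $L^4$ norm $O(\lambda^2(\psi_i+R^2))$. Lemma~\ref{lem:mart}, applied to $(1-m/2)^{-t/2}\hat z_\bullet^t$, yields
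\[
\|\hat z_\bullet^t\|_4^2\lesssim\lambda^2\sum_{i<t}(1-m/2)^{t-1-i}(\psi_i+R^2)\lesssim\min\{m,1/N\}\,(\psi_t+R^2).
\]
This proves \eqref{eq:hat}. By the second part of Lemma~\ref{lem:response}, $\V$ can be replaced by $dR^2/N$ here and below.

\paragraph{Step 3: the difference.}
Let $\tilde z=z-\hat z$ and $e_h=x_c^h-\hat x_c^h$. The noise cancels, and
\[
e_{h+1}=e_h-\eta(B_he_h+\tilde u_c)-\eta\big(\nabla g_c(\hat x_c^h)-A_c\hat x_c^h\big),\qquad B_h=\int_0^1\nabla^2g_c(\hat x_c^h+\upsilon e_h)\,d\upsilon .
\]
The last term of the recursion changes $e_H$ by at most $\frac q2\max_h|\hat x_c^h|^2$ in total. Let $\delta_c=\max_h|x_c^h-\theta|$ and $\hat\delta_c=\max_h|\hat x_c^h-\hat\theta|$. Then $\|B_h-B_{h'}\|\le q(\delta_c+\hat\delta_c)$. Apply Lemma~\ref{lem:energy}(b) pathwise. Young's inequality and $|\tilde\theta|^2+|\tilde u_c|^2\le2NU_t$ give
\begin{equation}\label{eq:diff}
\|\tilde z^{t+1}\|^2\le r\|\tilde z^t\|^2+CNq^2U_t\,\overline{\delta_c^2+\hat\delta_c^2}+\frac{Cq^2}m\Big(|\hat\theta^t|^4+N\big(\overline{\hat\delta_c^2}\big)^2\Big).
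\end{equation}
By Lemma~\ref{lem:energy}(a) and \eqref{eq:noise}, the conditional mean of $\overline{\delta_c^2+\hat\delta_c^2}$ is $O(\Lambda\mathcal D_t+s^2)$; here we use $\lambda^2U_t\lesssim\mathcal D_t$. For the linear trajectory, $\max_h|\hat y_c^h-\hat\theta|=|((I-M)\hat z)_c|$. So \eqref{eq:noise}, \eqref{eq:rough} and \eqref{eq:hat} give $\big\|\overline{\hat\delta_c^2}\big\|_2\lesssim m(R^2+\psi_t)$. Taking expectations in \eqref{eq:diff},
\[
\E\|\tilde z^{t+1}\|^2\le r\,\E\|\tilde z^t\|^2+CN\Lambda q^2\big(\E[U_t\mathcal D_t]+mR^4+m\psi_t^2\big)+Cq^2\V^2/m .
\]
Let $\psi=r^{T/4}\Psi_0$, so that $(1+mT)\psi_T^2\lesssim\psi^2$. Unroll the recursion using \eqref{eq:rough}, and add the bound \eqref{eq:hat} on $\hat\theta^T$:
\[
\E|\theta^T|^2\lesssim\psi+N\Lambda q^2(\psi^2+R^4)+\V+Q^2\V^2/\mu^2 .
\]
If $N\Lambda q^2\psi\le1$, this is the theorem. Otherwise $\psi>R^2$, and \eqref{eq:rough} gives $\E|\theta^T|^2\lesssim\psi$. \qed

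\section{Lower Bounds -- Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We specify functions $g_c$ minimized at $0$, set $f_c=g_c/(\gamma H)$, and start from $z^0=0$. The noise of each client is additive and Gaussian, with variance $\sigma^2/4$ along one unit vector. Then A2, A4 and A5 hold with $L_\varepsilon=0$. Note that $m\le\kappa^{-1/2}\le1/32$. It suffices to attain each term on a separate instance.

For $d=1$ and $g_c(x)=mx^2/2$, the client average is an autoregression with coefficient $1-\gamma\mu$ and innovation variance $\gamma^2\sigma^2/(4N)$. Hence
\begin{equation}\label{eq:triv}
\mathcal E\ge R^2/(8N).
\end{equation}

\subsection{The Bias Term}

Let $b=\sqrt\B=\min\{qs^2/m,\ s\sqrt{\min\{\ell,1\}/m}\}$, and assume $b>0$.

\paragraph{The instance.}
Let $\phi$ be the convolution of $|\cdot|$ with a smooth even probability density supported in $[-\frac12,\frac12]$. It is smooth, even and convex, with $|\phi'|\le1$ and $\phi(r)=r$ for $r\ge\frac12$. On $\mathbb R^2$, set
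\[
\varphi(x,y)=\phi\big(\sqrt{x^2+(1-y)^2}\big)-(1-y).
\]
This function is smooth and convex, and $\nabla\varphi(0)=0$. Its second and third derivatives are bounded by a constant $C_0$, because outside a disc it is a Euclidean distance plus an affine function. Moreover $0\le\partial_y\varphi\le2$ everywhere, and
\begin{equation}\label{eq:force}
\partial_y\varphi(x,y)\ge1-\frac2{\sqrt{x^2+4}}\ge\frac{\min\{x^2,1\}}{10}\qquad\text{for }y\ge-1 .
\end{equation}
Put $r_0=\max\{b,s\}$ and $\lambda=c_1mbr_0/s^2$, where $c_1$ is a small constant. Give every client the objective
\[
g(w)=\frac m2|w|^2+\lambda r_0^2\,\varphi(w/r_0),\qquad w=(x,y),
\]
with noise along the $x$-axis. We have $\lambda\le c_1\min\{\ell,1\}$ and $\lambda/r_0\le c_1q$. For small $c_1$, it follows that $\lambda\le1/20$, that $\nabla^2g$ is $q$-Lipschitz, and that $mI\preceq\nabla^2g\preceq\min\{\ell,1/16\}I$.

\paragraph{The first coordinate stays spread out.}
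Condition on the start of a round. After $h$ steps, the accumulated noise is Gaussian with standard deviation $s_h=\frac s2\sqrt{h/H}$. By nonexpansiveness, the local iterate is within $s_h$ of the noiseless one in $L^2$. Since $\nabla g$ is $\frac1{16}$-Lipschitz, its first coordinate $x_c^h$ is the sum of a constant, this Gaussian, and a remainder of $L^2$ norm at most $s_h/16$.

The sum of the first two terms exceeds $s_h/2$ in absolute value with probability at least $0.6$. The remainder exceeds $s_h/4$ with probability at most $1/16$. So, conditionally,
\begin{equation}\label{eq:anti}
\mathbb P(|x_c^h|\ge s/12)\ge1/2\qquad\text{for }H/2\le h<H .
\end{equation}
Since $H\ge2$, this covers at least a third of the steps.

\paragraph{The second coordinate drifts.}
Let $P_c^h=\lambda r_0\,\partial_y\varphi(w_c^h/r_0)\in[0,2\lambda r_0]$. The average of the second coordinates obeys
\begin{equation}\label{eq:ybar}
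\bar y^{h+1}=(1-\eta m)\bar y^h-\eta\bar P^h .
\end{equation}
It is therefore nonpositive. Within a round, $\bar y^h\ge\theta_y-2\lambda r_0$, where $\theta_y$ is the second coordinate of $\theta$.

Next, $|y_c^h-\bar y^h|\le8\lambda r_0$ at all times, by induction. Indeed, this bound makes the second coordinate of each local gradient differ from its client average by at most $(8m+2)\lambda r_0\le4\lambda r_0$. The second coordinate of $u_c$ is minus the time average of these differences over the previous round, or zero in the first round. So gradients and control variate each contribute at most $4\lambda r_0$ to the deviation. Consequently $y_c^h\ge\theta_y-10\lambda r_0\ge\theta_y-r_0/2$.

If $\limsup_t\E|\theta^t|^2\ge r_0^2/8$, we are done. Otherwise $\mathbb P(\theta_y^t\ge-r_0/2)\ge1/2$ for all large $t$. By \eqref{eq:force} and \eqref{eq:anti}, $\E P_c^h\gtrsim\lambda s^2/r_0=c_1mb$ for a third of the steps. Then \eqref{eq:ybar} gives $-\E\theta_y^{t+1}\ge(1-m)(-\E\theta_y^t)+mb/C$ for all large $t$. Hence $\liminf_t|\E\theta_y^t|\gtrsim b$, and $\mathcal E\gtrsim\B$.

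\subsection{The Variance Term}

We use quadratics $g_c(x)=\frac12\ip x{A_cx}$. The space is a direct sum of $N$ blocks, which all the $A_c$ preserve. The noise of client $c$ lies along a unit vector $e$ in block $c$. On that block, $A_c=mI+(a-m)ee^\top$ for some $a\in[1,\ell]$.

In one round this client adds to the state a centered multiple of $\iota_ce$, with variance $\frac{s^2}4\eta\sum_h(1-\eta a)^{2h}\ge\frac{s^2}8J(a)\ge\frac{s^2}{16a}$. The blocks will be identical up to relabeling the clients. By independence and Parseval's identity,
\begin{equation}\label{eq:parseval}
\mathcal E\gtrsim\frac{Ns^2}a\int_{-\pi}^\pi|\Theta|^2\,d\omega,\qquad\Theta=\sum_{k\ge0}\theta(M^k\iota_ce)\,\zeta^{-k},\quad\zeta=\exp(\mathrm i\omega).
\end{equation}
Let $\mathsf U_{c'}$ be the same transform of $u_{c'}(M^k\iota_ce)$. The definition of $M$ gives
\[
(\zeta-1+J_{c'})\mathsf U_{c'}=\zeta e\,1_{c'=c}-(\zeta-\Gamma_{c'})\Theta .
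\]
Since the $\mathsf U_{c'}$ sum to zero,
\begin{equation}\label{eq:transfer}
\overline{Y(A_{c'})}\,\Theta=\mathsf f\,e,\qquad Y(\cdot)=\frac{\zeta-\Gamma(\cdot)}{\zeta-1+J(\cdot)},\qquad\mathsf f=\frac{\zeta}{N(\zeta-1+J(a))}.
\end{equation}
Put $\mathsf y=(Y(a)-Y(m))/N$. For $|\omega|\le1/a$, \eqref{eq:scalar} gives
\begin{equation}\label{eq:Yfacts}
Y(m)=\mathrm i\omega+O(m+\omega^2),\qquad|\mathsf y|\lesssim a/N,\qquad|\mathsf f|\ge a/(2N).
\end{equation}

\paragraph{Scalar blocks.}
We first show that
\begin{equation}\label{eq:scalarblocks}
\mathcal E\gtrsim s^2\min\{1,\kappa/N\}.
\end{equation}
Let $a=\min\{Nm,\ell\}$, so that the right side is $s^2a/(Nm)$. If $a<1$, this follows from \eqref{eq:triv}. Otherwise take one-dimensional blocks, on which all other clients have curvature $m$. Then $\Theta=\mathsf f\,e/(Y(m)+\mathsf y)$. For $|\omega|\le m\le1/a$, \eqref{eq:Yfacts} gives $|\Theta|\gtrsim a/(Nm)$. Now \eqref{eq:parseval} gives \eqref{eq:scalarblocks}.

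\paragraph{Oscillating blocks.}
Let $\Omega=(N+\ell)^{-1/2}$, and let $K_0$ be a large constant. If $\ell\Omega<4K_0$, then \eqref{eq:triv} and \eqref{eq:scalarblocks} already give $\mathcal E\gtrsim\V$. Otherwise it remains to prove $\mathcal E\gtrsim s^2\ell\Omega$.

Set $a=N\Omega$. If $a<3$, then $s^2\ell\Omega\le3R^2/N$ and \eqref{eq:triv} suffices. So assume $a\ge3$, which implies $N\ge9$. Note that $a\le1/\Omega\le\ell$. Define
\[
n=\lfloor\ell\Omega/K_0\rfloor\ge4,\qquad\delta=\Omega/n\in[K_0/\ell,2K_0/\ell],\qquad\nu_j=j\delta\quad(1\le j\le n).
\]
Each block has an orthonormal basis $e_1,e_1',\dots,e_n,e_n'$, and $e=n^{-1/2}\sum_je_j$. Choose angles with $2\sin^2\alpha_j=N\nu_j^2\le1$. Let $\Pi_\pm$ be the orthogonal projection on the span of the vectors $\sin\alpha_j\,e_j\pm\cos\alpha_j\,e_j'$. Then $(\Pi_++\Pi_-)e_j=N\nu_j^2e_j$.

On block $c$, give clients $c+1$ and $c+2$ (modulo $N$) the Hessians $mI+(\ell-m)\Pi_+$ and $mI+(\ell-m)\Pi_-$. Give the remaining $N-3$ clients the Hessian $mI$. The component of \eqref{eq:transfer} along $e_j$ is
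\[
Z_j\Theta_j=n^{-1/2}(\mathsf f-\mathsf y\,e^\top\Theta),\qquad Z_j=Y(m)+\nu_j^2\big(Y(\ell)-Y(m)\big).
\]
When no $Z_j$ vanishes, put $\Sigma=\frac1n\sum_jZ_j^{-1}$. Solving for $e^\top\Theta$ gives $\mathsf f=(1+\mathsf y\Sigma)(\mathsf f-\mathsf y\,e^\top\Theta)$. Hence
\begin{equation}\label{eq:SM}
|\Theta|^2\ge\frac{|\mathsf f|^2}{|1+\mathsf y\Sigma|^2}\cdot\frac1n\sum_j\frac1{|Z_j|^2}.
\end{equation}

Consider the frequencies $\omega\in[\Omega/4,3\Omega/4]$ at distance at least $\delta/4$ from $\delta\mathbb Z$. They form a set of measure at least $\Omega/8$. On this set, $\omega\le1/a$, $m+\omega^2\le2/\ell$ and $\ell\omega\ge K_0$. Since $\Gamma(\ell)\le J(\ell)\le1/\ell$, we get $Y(\ell)=\frac1{\mathrm i\omega}\big(1+O(\frac1{\ell\omega})\big)$. Using $\nu_j\le4\omega$,
\[
Z_j=\mathrm i\,\frac{\omega^2-\nu_j^2}\omega+O(1/\ell).
\]
The constant in this error term does not grow with $K_0$. Fix $K_0$ large enough that the error is at most $\delta/8$. Then $|Z_j|\asymp|\omega-\nu_j|$ and
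\[
\frac1{Z_j}=\frac1{2\mathrm i}\Big(\frac1{\omega-\nu_j}+\frac1{\omega+\nu_j}\Big)+O\Big(\frac1{\ell(\omega-\nu_j)^2}\Big).
\]
The second and third terms sum over $j$ to $O(1/\delta)$. For the first, let $n_-$ and $n_+$ be the numbers of $\nu_j$ below and above $\omega$. Both lie in $[n/8,n]$, so
\[
\sum_j\frac1{\omega-\nu_j}=\frac{\log n_--\log n_++O(1)}\delta=O(1/\delta).
\]
Therefore $|\Sigma|\lesssim1/\Omega$. By \eqref{eq:Yfacts}, $|\mathsf y\Sigma|\lesssim1$ and $|\mathsf f|\ge\Omega/2$. Keeping only the nearest $\nu_j$ in \eqref{eq:SM} gives $|\Theta|^2\gtrsim\Omega^2/(n\delta^2)\asymp\ell\Omega$. Finally, \eqref{eq:parseval} gives
\[
\mathcal E\gtrsim\frac{Ns^2}a\cdot\Omega\cdot\ell\Omega=s^2\ell\Omega .
\]
This completes the proof. \qed

\section{Complexity -- Proofs of Corollaries~\ref{cor:upper} and~\ref{cor:lower}}\label{app:cor}

Since $\ell=\kappa m$ and $s^2=mR^2$,
\begin{align}
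\frac{N\V}{R^2}&\asymp1+\min\Big\{\kappa m,\ Nm+\min\big\{N\kappa^{1/2}m^{3/2},\ N^{1/2}\kappa m^2\big\}\Big\},\label{eq:Vm}\\
\B&=R^2\min\big\{m^2Q^2R^2/\mu^2,\ \kappa m,\ 1\big\}.\label{eq:Bm}
\end{align}
For $m\le\kappa^{-1/2}$, \eqref{eq:Vm} shows that $\V\lesssim R^2/N$ if and only if $1/m\gtrsim\tau_N$.

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $c_1$ be a small constant and $m_*=c_1/\tau$. Take the largest $\gamma$ such that $\gamma\mu\le m_*$ and $R^2\le c_1N\epsilon^2$. In (b) and (c), also require $\gamma L\le1/2$ and $\gamma L_\varepsilon^2\le c_0\mu\min\{m_*/2,1/N\}$. In (c), require $dR^2\le c_1N\epsilon^2$. Set $H=\lfloor m_*/(\gamma\mu)\rfloor$, so that $m_*/2\le m\le m_*$.

In (a), $\ell\le c_1$, and \eqref{eq:Bm} gives $\B\le c_1\epsilon^2\min\{(mN\chi)^2,mN\kappa\}\le c_1\epsilon^2$. Theorem~\ref{thm:short} applies.

In (b) and (c), the variance term of Theorem~\ref{thm:long} is $O(c_1\epsilon^2)$. Its remainder is at most $Cc_1^2\epsilon^2\chi^2(1+N^3\log(2+\kappa)/\tau^2)$, which is $O(c_1^2\epsilon^2)$ by \eqref{eq:chi}.

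In all cases, $T\asymp m^{-1}\log(2+\Psi_0/\epsilon^2)$ rounds suffice. Each client computes $HT=\tilde O(1/(\gamma\mu))$ gradients, which gives the stated counts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
The hypothesis on $\gamma$ reads $R^2\gtrsim N\epsilon^2$. Theorem~\ref{thm:lower} gives $\V\lesssim\epsilon^2\lesssim R^2/N$, so $1/m\gtrsim\tau_N$. If $N\ge\kappa$, this means $\kappa m\lesssim1$, and the last entry of \eqref{eq:Bm} can be dropped up to a constant. The bound $\B\lesssim\epsilon^2$ then gives $\min\{(mN\chi)^2,mN\kappa\}\lesssim1$, that is, $1/m\gtrsim N\min\{\kappa,\chi\}$.
\end{proof}

\end{document}
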